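# A Short Convergence Proof for GASLoC

Claude

*Autonomous unpublished manuscript*

## Abstract

GASLoC combines local SGD steps, gossip and outer momentum. Its authors state one convergence bound for four communication schemes. That statement is false as printed, so it cannot be proved verbatim. We prove a corrected statement for all four schemes and show by counterexamples that each correction is needed. Without momentum, we keep the whole original step-size range, at least halve each original term, and add one missing noise term. The original inequality then follows whenever each of the $n$ workers takes at least $\sqrt{6n}$ local steps. With momentum, the step size must also be measured as $\eta\beta/(1-\gamma)$. The proof uses one norm over the whole trajectory and one three-line lemma. It needs no Lyapunov function and unrolls no recursion.

## 1 Introduction

Decentralized training saves communication by letting the workers' models disagree, and a convergence proof has to control this disagreement. For GASLoC, Cagnasso, Belilovsky and Oyallon [1, Proposition 2] do so round by round. They solve a recursion for the inner-loop drift, sum the resulting geometric series, compute second moments of random Laplacians, and balance the estimates in a Lyapunov function.

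The quantity to be bounded is a mean square over the whole run, so estimates for individual rounds are unnecessary. We measure everything in that mean-square norm. Local drift is then controlled by the triangle inequality. The consensus recursion becomes a scalar inequality, because a delay of one round cannot increase the norm. Momentum uses the same inequality, because an accelerated gossip step factors into two ordinary contractions.

**Contributions.** **(a)** We give a short, self-contained convergence proof for standard, accelerated, 1-Peer and 2-Peer gossip, with worker-dependent local step counts (Proposition 1). **(b)** We recover the inequality of [1], with its constants, under explicit conditions (Corollary 1). **(c)** We show that the unrestricted statement fails for each of the four schemes (Proposition 2).

## 2 Related Work

**Local steps and gossip.** The closest analyses are those of Wang and Joshi [2] and Koloskova et al. [3]. The first treats a fixed mixing matrix. The second allows random graphs and unrolls a consensus recursion against slowly varying weights. Both bounds contain a network noise term of the kind missing from [1], and neither covers outer momentum. Our descent step is the usual polarization argument, which keeps the negative local-gradient term as in [2, 4].

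**Trajectory norms.** Comparing norms of entire sequences is the small-gain method of control theory, used in distributed optimization by Xu et al. [5] and Nedić, Olshevsky and Shi [6]. Lemma 1 is a stochastic version of this idea, in which centered noise is amplified only by the square root of the gain.

**Momentum.** The auxiliary sequence that removes momentum from the average is standard [7, 8], and the computation of characteristic roots goes back to Polyak [9]. Huang, Pu and Nedić [10] analyze accelerated gossip within a different stochastic algorithm.

**Lower bounds.** The piecewise quadratic in Proposition 2(ii) is adapted from lower bounds for Local SGD [11, 12].

## 3 Method

### 3.1 Setting

**Notation.** There are $n\ge2$ workers with models $x^i\in\mathbb R^d$. A bar denotes the average over workers, $\pi=I-\frac1n\mathbf 1\mathbf 1^\top$, and $|\cdot|$ is the Euclidean norm. The objective $f$ is $L$-smooth, $\Delta=f(x_0)-\inf f$ is finite, and
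$$\mathbb E\nabla F(x;\xi)=\nabla f(x),\qquad \mathbb E|\nabla F(x;\xi)-\nabla f(x)|^2\le\sigma^2 .$$
The hypotheses of [1] imply these. All samples and random graphs are independent.

**GASLoC.** Every worker starts at $x_0$. In round $t$, worker $i$ sets $x^i_{t,0}=x^i_t$ and computes
$$x^i_{t,h+1}=x^i_{t,h}-\frac{\beta}{H_i}\nabla F(x^i_{t,h};\xi^i_{t,h})\quad(0\le h<H_i),\qquad g^i_t=x^i_{t,H_i}-x^i_t. \tag{1}$$
With $0<\alpha<1$, the outer step is
$$y_t=x_t+\eta g_t,\qquad x_{t+1}=(I-\alpha\Lambda_t)y_t+\gamma(y_t-y_{t-1}). \tag{2}$$
We set $y_{-1}=y_0$, since momentum starts at $t=1$ in [1]. The normalized inner step in (1) is the one used in Lemmas 2 and 3 of [1]. The main text of [1] writes $\beta$ instead, and under that reading the method can diverge (Proposition 2(i)).

**Communication schemes.** Each $\Lambda_t$ is a weighted graph Laplacian with diagonal entries $\frac12$, so $0\preceq\Lambda_t\preceq I$. For a fixed graph, the convergence proof uses only that the spectrum on $\mathbf 1^\perp$ lies in $[1/\chi,1]$. Let $\rho$ be any number allowed by the following table.

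| Scheme | Graph | $\gamma$ | $\rho$ |
|---|---|---|---|
| Standard | fixed | $0$ | $\ge\chi$ |
| Accelerated | fixed | $(1-\sqrt{\alpha/\chi})^2$ | $\ge\sqrt{\alpha\chi}$ |
| 1-Peer ($n$ even) | uniform perfect matching | $0$ | $\ge1$ |
| 2-Peer ($n\ge3$) | uniform $n$-cycle | $0$ | $\ge1$ |

With $c=\frac n{n-1}$ and $Q=1-c\alpha+\frac38c\alpha^2$, the values in [1] are $\chi$, $\sqrt\chi$, $c$ and $\alpha/(1-\sqrt Q)$. All are allowed, the last because $Q-(1-\alpha)^2\ge\alpha(1-\frac58c)>0$.

### 3.2 Convergence of GASLoC

The claim in [1] is that $L\beta\le\frac18$ and $L\eta\beta\le\alpha/(3\sqrt3\rho)$ imply
$$\frac1T\sum_{t<T}\mathbb E|\nabla f(\bar x_t)|^2\le\frac{4\Delta}{T\eta\beta}+\frac{2L\eta\beta\sigma^2}{n^2}\sum_iH_i+60\beta^2L^2\sigma^2. \tag{$\star$}$$
Define the effective step, the mixing time and the variance per round by
$$s=\frac{\eta\beta}{1-\gamma},\qquad \tau=\frac\rho\alpha\ge1,\qquad \nu^2=\frac{\sigma^2}n\sum_i\frac1{H_i}.$$
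The following result is proved in Appendix A.

**Proposition 1.** *For each of the four schemes, if $L\beta\le\frac18$ and $Ls\tau\le\frac15$, then for every $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E|\nabla f(\bar x_t)|^2\le\frac{2(1+\gamma)\Delta}{Ts}+\frac{Ls\nu^2}{n}+30L^2\nu^2\left(\beta^2+\tau s^2\right).$$

Since $5<3\sqrt3$, this covers every step size allowed in [1] when $\gamma=0$. With momentum, the condition applies to $s$ rather than $\eta\beta$. The improvement from $\chi$ to $\sqrt\chi$ announced in [1] therefore holds for the effective step.

**Corollary 1.** *Let $H=\min_iH_i$. Under the hypotheses of Proposition 1, suppose that*
$$30nLs\tau\le H^2\qquad\text{or}\qquad\tau s^2\le H\beta^2 .$$
*The first condition is automatic if $H^2\ge6n$. Then $(\star)$ holds verbatim for standard, 1-Peer and 2-Peer gossip. For accelerated gossip it holds with $s$ in place of $\eta\beta$.*

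*Proof.* We have $2(1+\gamma)\le4$ and $\nu^2\le\sigma^2/H$. Thus $Ls\nu^2/n$ and $30L^2\nu^2\beta^2$ use at most half of the second and third terms of $(\star)$, respectively. The remaining term $30L^2\nu^2\tau s^2$ is at most $Ls\sigma^2H/n$ under the first condition and at most $30L^2\beta^2\sigma^2$ under the second. In either case it fits into an unused half. ∎

## 4 Counterexamples

Proposition 1 differs from the printed statement in the normalization of the inner step, the term in $\tau s^2$, and the factor $1/(1-\gamma)$. The next result, proved in Appendix B, accounts for each difference. It plays no part in the convergence proof.

**Proposition 2.** *Each of the following occurs under the hypotheses of [1].*

*(i) If the inner step is $\beta$ rather than $\beta/H_i$, the iterates can diverge with $\sigma=0$.*

*(ii) There is a problem with $L=\sigma=1$ and $H_i=1$ such that, for every $n$, every scheme with $\gamma=0$ and every $s\le\alpha/5$,*
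$$\liminf_{t\to\infty}\mathbb E|\nabla f(\bar x_t)|^2\ge\frac{s^2}{576\,\alpha}.$$
*Consequently $(\star)$ fails for standard, 1-Peer and 2-Peer gossip.*

*(iii) For accelerated gossip with $\gamma>\frac34$, $(\star)$ fails on a quadratic for $\eta=1$ and all sufficiently small $\beta$.*

*(iv) For accelerated gossip with $\chi\ge1000$ and $L\eta\beta=6\alpha/\chi$, one can have $\sigma=0$ and $|\nabla f(\bar x_t)|\ge1$ for all $t\ge1$.*

By (ii), the added term has the right order when $H_i=1$ and $\rho$ is bounded. By (iv), no added noise term can rescue the printed step-size range for accelerated gossip. Proposition 1 with $\rho=\sqrt{\alpha\chi}$ allows $L\eta\beta\le\alpha/(5\chi)$, so for large $\chi$ its range is optimal up to a factor of 30.

## 5 Conclusion

In the trajectory norm, the analysis of GASLoC reduces to the descent inequality, one contraction lemma and the maximization of a scalar quadratic. This proves the bound of [1] under the conditions of Corollary 1, and a corrected bound in general.

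## A Proof of Proposition 1

**The norm.** For a random array $a=(a^i_{t,h})$, set
$$\|a\|^2=\frac1T\sum_{t<T}\frac1n\sum_i\frac1{H_i}\sum_{h<H_i}\mathbb E|a^i_{t,h}|^2,$$
with inner product $\langle\cdot,\cdot\rangle$. A quantity that lacks an index is treated as constant in that index. All norms below are finite, since $\nabla f$ is Lipschitz and the noise has finite variance.

Let $X=(x^i_{t,h})$ and $B=\|\nabla f(X)\|$. Write $g=-\beta v$ and $v=G+N$, where $G^i_t=\frac1{H_i}\sum_{h<H_i}\nabla f(x^i_{t,h})$ and $N^i_t$ is the corresponding average of gradient errors. If $\mathcal F_t$ is the history before round $t$, then $\mathbb E[N_t\mid\mathcal F_t]=0$. Distinct gradient errors are orthogonal in $L^2$. Together with Jensen's inequality, this gives
$$\|G\|\le B,\qquad\|N\|\le\nu,\qquad\|\bar N\|\le\nu/\sqrt n,\qquad\|X-x\|\le\beta(B+\nu). \tag{3}$$
The last bound comes from applying the arguments for the first two to the partial sums in (1).

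Define $z_0=x_0$, $z_1=z_0-(1-\gamma)s\bar v_0$, and $z_{t+1}=z_t-s\bar v_t$ for $t\ge1$. If $\gamma=0$, then $z=\bar x$. Communication enters only through the following bounds, proved in Lemma 2:
$$\|\pi x\|\le s\left(\tfrac52\tau B+2\sqrt\tau\,\nu\right),\qquad 2\|z-\bar x\|\le s\left((\tau-1)B+\sqrt\tau\,\nu\right). \tag{4}$$

**Descent.** Let $\delta_t=s\nabla f(z_t)\cdot\bar v_t-\frac{Ls^2}2|\bar v_t|^2$. Smoothness gives $c\,\delta_t\le f(z_t)-f(z_t-cs\bar v_t)$ for $c\in[0,1]$. Hence $(1-\gamma)\delta_0+\sum_{1\le t<T}\delta_t\le\Delta$ and $\delta_0\le\Delta$, so $\sum_{t<T}\delta_t\le(1+\gamma)\Delta$. As $z_t$ is $\mathcal F_t$-measurable, taking expectations and using (3) yields
$$2\langle\nabla f(z),\nabla f(X)\rangle\le\frac{2(1+\gamma)\Delta}{Ts}+Ls\left(B+\frac\nu{\sqrt n}\right)^2. \tag{5}$$
For a lower bound, replace $z$ by $\bar x$ using Cauchy–Schwarz, then apply $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$:
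$$2\langle\nabla f(z),\nabla f(X)\rangle\ge\|\nabla f(\bar x)\|^2+B^2-L^2\|X-\bar x\|^2-2L\|z-\bar x\|B. \tag{6}$$

**Combining the bounds.** Put $\varepsilon=L\nu(\beta+2s\sqrt\tau)$. Since $X-\bar x=(X-x)+\pi x$, the bounds (3) and (4) and the step-size conditions give
$$L\|X-\bar x\|\le\tfrac58B+\varepsilon,\qquad 2L\|z-\bar x\|B+Ls\left(B+\frac\nu{\sqrt n}\right)^2\le\tfrac15B^2+\tfrac32\varepsilon B+\frac{Ls\nu^2}n .$$
Compare (5) with (6) and maximize over $B$:
$$\|\nabla f(\bar x)\|^2-\frac{2(1+\gamma)\Delta}{Ts}-\frac{Ls\nu^2}n\le-\tfrac25B^2+\tfrac{11}4\varepsilon B+\varepsilon^2\le6\varepsilon^2 .$$
By Cauchy–Schwarz, $\varepsilon^2\le5L^2\nu^2(\beta^2+\tau s^2)$, which gives the proposition. ∎

**Lemma 1 (Contraction).** *Let $0\le q<1$ and $\kappa\ge q/(1-q)$. Let $p_t,a_t,b_t$ be square-integrable real or complex random vectors such that $p_0=0$, $p_t$ is $\mathcal F_t$-measurable, $\mathbb E[b_t\mid\mathcal F_t]=0$, and*
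$$\mathbb E|p_{t+1}|^2\le q^2\,\mathbb E|p_t+a_t+b_t|^2 .$$
*Then $\|p\|\le\kappa\|a\|+\sqrt{\kappa/2}\,\|b\|$.*

*Proof.* We may assume $\|p\|>\sqrt{\kappa/2}\,\|b\|$. Sum the hypothesis over $t$. Since $p_0=0$ and $p\perp b$,
$$\|p\|\le q\|p+a+b\|\le q\|a\|+q\sqrt{\|p\|^2+\|b\|^2}\le q\left(\|a\|+\|p\|+\frac{\|b\|^2}{2\|p\|}\right).$$
Hence $\|p\|\le\kappa\|a\|+\kappa\|b\|^2/(2\|p\|)\le\kappa\|a\|+\sqrt{\kappa/2}\,\|b\|$. ∎

**Lemma 2 (Communication).** *The bounds (4) hold for all four schemes.*

*Proof.* **Standard and $k$-Peer gossip.** Here $z=\bar x$ and
$$\pi x_{t+1}=(I-\alpha\Lambda_t)(\pi x_t-s\pi G_t-s\pi N_t),$$
where $\Lambda_t$ is independent of the vector it multiplies. It suffices to check that Lemma 1 applies with $\kappa=\frac52\tau$.

For a fixed graph, take $q=1-\alpha/\chi$. For either random graph, permutation symmetry and $\operatorname{tr}\Lambda_t=n/2$ give $\mathbb E\Lambda_t=\frac n{2(n-1)}\pi\succeq\frac12\pi$. Since $\Lambda_t^2\preceq\Lambda_t$, the eigenvalues of $\mathbb E(I-\alpha\Lambda_t)^2$ on $\mathbf 1^\perp$ are at most
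$$1-\alpha+\tfrac12\alpha^2\le(1+\alpha)^{-1}\le(1+\tfrac25\alpha)^{-2}.$$
Take $q=(1+\frac25\alpha)^{-1}$, for which $q/(1-q)=\frac5{2\alpha}\le\frac52\tau$.

**Accelerated gossip: the disagreement.** Put $q=\sqrt\gamma$, $\kappa=q/(1-q)\le\tau-1$ and $u=\eta g=-(1-\gamma)sv$. For $\lambda\in[1/\chi,1]$ we have $0\le1+\gamma-\alpha\lambda\le2q$, so this number equals $r+\bar r$ for some complex $r$ of modulus $q$. Choosing such an $r$ on each eigenspace of $\Lambda$ defines an operator $R$ on $\mathbf 1^\perp$ with
$$R+R^*=(1+\gamma)I-\alpha\Lambda,\qquad RR^*=R^*R=q^2I,\qquad(I-R)(I-R^*)=\alpha\Lambda\preceq I .$$
By (2), $\pi x=p+p'$, where $p_0=p'_0=0$ and
$$p_{t+1}=R(\pi y_t-R^*\pi y_{t-1}),\qquad p'_{t+1}=R^*\pi y_t .$$
Substituting $\pi y_t=p_t+p'_t+\pi u_t$ gives
$$|p_{t+1}|\le q|p_t+\pi u_t|,\qquad|p'_{t+1}|=q|p'_t+p_t+\pi u_t| .$$
The first relation is an equality for $t\ge1$. For $t=0$ it follows from $p_1=R(I-R^*)\pi u_0$.

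Let $M=(1-\gamma)s(\tau B+\sqrt{\tau/2}\,\nu)$. Two applications of Lemma 1 give $\|p\|\le M$ and $\|p'\|\le\kappa\|p\|+M$. Thus $\|\pi x\|\le(2+\kappa)M$. The first bound in (4) follows because $(2+\kappa)(1-\gamma)=(2-q)(1+q)\le\frac94$.

**Accelerated gossip: the average.** Let $w=z-\bar x$ and $m_t=\bar y_t-\bar y_{t-1}$, so that $w_0=w_1=m_0=0$. For $t\ge1$, averaging (2) gives $m_t=\gamma m_{t-1}+\bar u_t$ and
$$w_{t+1}-w_t=\frac{\bar u_t}{1-\gamma}-\bar u_t-\gamma m_t=\frac{\gamma^2}{1-\gamma}(m_t-m_{t-1}).$$
Therefore $w_{t+1}=\frac{\gamma^2}{1-\gamma}m_t=\gamma(w_t-\gamma s\bar v_t)$ for $t\ge1$. Since $\frac\gamma{1-\gamma}=\frac q{1+q}\kappa\le\frac{\tau-1}2$, Lemma 1 with contraction factor $\gamma$ gives the second bound in (4). ∎

## B Proof of Proposition 2

**Proof of (i).** Take $f(x)=x^2/2$, $x_0=1$, $\sigma=\gamma=0$, $H_i=H$ and $\eta=4$, with $\beta$ small enough to be admissible. The workers coincide, and $x_{t+1}=(4(1-\beta)^H-3)x_t$. This diverges for large $H$.

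**Proof of (ii).** Take $d=1$, $f'(x)=(2x+|x|)/3$ and $F(x;\xi)=f(x)-\xi x$ with $\xi\sim\mathcal N(0,1)$. Then
$$x_{t+1}=(I-\alpha\Lambda_t)\bigl(x_t-sf'(x_t)+s\xi_t\bigr).$$
The matrix has nonnegative entries and diagonal $1-\alpha/2$, and $x\mapsto x-sf'(x)$ has slope at least $1-s$. Hence $x^i_t$ increases in $\xi^i_{t-k}$ with slope at least $sr^k$, where $r=(1-\alpha/2)(1-s)$.

Let $Z$ be the standard Gaussian component of $(\xi^i_{t-k})_{1\le k\le t}$ in the direction $(r^k)_{1\le k\le t}$. Condition on the graphs and on all noise orthogonal to $Z$. Then $x^i_t$ is a function of $Z$ with slope at least $c_t=s(\sum_{k=1}^tr^{2k})^{1/2}$, so
$$\mathbb E|x^i_t|\ge c_t\min_a\mathbb E|Z-a|=c_t\sqrt{2/\pi},$$
where $\pi$ here denotes the number. Since $r\ge\frac25$ and $1-r^2\le\frac75\alpha$, the right side exceeds $s/(4\sqrt\alpha)$ for large $t$. From
$$\mathbb E\bar x_{t+1}=\left(1-\tfrac23s\right)\mathbb E\bar x_t-\frac s{3n}\sum_i\mathbb E|x^i_t|$$
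we obtain $\limsup_t\mathbb E\bar x_t\le-s/(8\sqrt\alpha)$. The lower bound follows from $|f'(x)|\ge|x|/3$ and Jensen's inequality.

For the complete graph and both peer schemes, the value of $\rho$ in [1] is at most $4$, so $s=\alpha/21$ is admissible for every $n$. As $T\to\infty$, the right side of $(\star)$ tends to $2s/n+60\beta^2$. This is below $s^2/(576\alpha)$ when $n$ is large, $\beta$ is small and $\eta=s/\beta$.

**Proof of (iii).** Take $F(x;\xi)=x^2/2-\xi x$ with $\xi\sim\mathcal N(0,1)$, $H_i=1$ and $\eta=1$. With $c=1-\beta$,
$$\bar y_t=c\bar x_t+\beta\bar\xi_t=c(1+\gamma)\bar y_{t-1}-c\gamma\bar y_{t-2}+\beta\bar\xi_t .$$
This is a stable second-order autoregression with limiting variance
$$V=\frac{\beta(1+c\gamma)}{n(1-c\gamma)(1+c+2c\gamma)}.$$
Hence $\lim_t\mathbb E\bar x_t^2=(V-\beta^2/n)/c^2$, which is asymptotic to $\beta/(2n(1-\gamma))$ as $\beta\to0$. The right side of $(\star)$ tends to $2\beta/n+60\beta^2$, which is smaller when $\gamma>\frac34$ and $\beta$ is small.

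**Proof of (iv).** Take the 4-cycle with $\Lambda_{12}=\Lambda_{34}=-\frac12(1-1/\chi)$ and $\Lambda_{23}=\Lambda_{41}=-\frac1{2\chi}$. Its eigenvalues are $0,1/\chi,1-1/\chi,1$, and $\omega=(1,1,-1,-1)$ has eigenvalue $1/\chi$. Let $(H_i)=(1,1,2,2)$, $L=2$, $\sigma=0$, $\eta=1$ and $\beta=3\alpha/\chi$. These are admissible in [1] for $\chi\ge1000$. Start at $(3-\beta,b_0)\in\mathbb R^2$ with $b_0>0$, and set
$$f(a,b)=\psi(a)+\tfrac12\max(b,0)^2+\phi(a,b).$$
Here $\psi$ is 1-smooth and coercive, with $\psi'=1$ on $[-3,0]$ and $\psi'=-1$ on $[2,3]$. The function $\phi$ is a 1-smooth bump centered at $P=(3-\beta/2,(1-\beta/2)b_0)$, with $\nabla\phi(P)=(12/\beta,0)$. Its support is a ball whose radius does not depend on $b_0$. Then $f$ is 2-smooth and attains its minimum.

The point $P$ is the second query of workers 3 and 4 in round $0$. We compute the trajectory obtained by omitting $\nabla\phi$ at every other query, and check that those queries lie outside the support of $\phi$.

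In the first coordinate, $y_0=3\omega$. By induction, $x_t=(3-\beta)\omega$ and $y_t=3\omega$ for all $t\ge1$.

In the second coordinate, every entry of $y_0$ is at most $b_1=(1-\beta/2)^2b_0$, and every update $g_j$ is entrywise nonpositive. All these vectors have the form $\mu\mathbf 1+\mu'\omega$. By linearity of (2), $x_t$ is the sum of the responses to $y_0,g_1,\dots,g_{t-1}$. With $q=\sqrt\gamma$, these are as follows.

- The response to $y_0$ is $\mu\mathbf 1+(1+(1-q)t)q^t\mu'\omega$. Its entries are at most $b_1$, because $0\le(1+(1-q)t)q^t\le1$.
- The response to $g_{t-k}$ is $\mu\sum_{l=0}^kq^{2l}\,\mathbf 1+(k+1)q^k\mu'\omega$. It is nonpositive, because $|\mu'|\le-\mu$ and $(k+1)q^k\le\sum_{l=0}^kq^{2l}$ by the AM–GM inequality.

Local steps cannot increase this coordinate, so it stays at most $b_1$ after round $0$. All other queries, and all the averages $\bar x_t$, are therefore at distance at least $\beta b_0/4$ from $P$. For large $b_0$ they avoid the support of $\phi$, so the computed trajectory is the true one. It satisfies $\partial_af(\bar x_t)=\psi'(0)=1$ for every $t\ge1$, while the right side of $(\star)$ tends to $0$. ∎
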